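# Realizability Changes the Regret Exponent of Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit learner that competes with a class of policies may be promised that one of them is optimal in every context. Agarwal, Dudík, Kale, Langford and Schapire (2012) proved that realizability is of almost no use for the hardest policy class, and of great use when it comes with well-chosen regressors. We determine how far the promise alone can change the regret exponent for a given policy class and context distribution. First, with two actions and uniform contexts on $[0,1]$, we construct a class whose minimax regret is $\Theta(\sqrt T)$ with the promise and $T^{2/3-o(1)}$ without it. Second, we find all the possibilities: for a fixed number of actions, the realizable and agnostic exponents of a nontrivial class can equal $\alpha$ and $\beta$ if and only if $1/2\le\alpha\le1$ and $\alpha\le\beta\le1/(2-\alpha)$. Third, the two optimal rates can be incompatible. In our example, realizable regret $O(\sqrt T)$ forces agnostic regret $T^{3/4-o(1)}$, and a general reduction matches this trade-off.

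## 1 Introduction

In a contextual bandit problem, a learner repeatedly observes a context, selects one of $K$ actions, and sees the reward of that action only. An advertiser, for example, decides whether to show a promotion to each visitor and never learns what the other choice would have earned. The learner is compared with the best member of a class $\Pi$ of policies, which map contexts to actions. For a class of $N$ policies, Exp4 has regret $O(\sqrt{KT\ln N})$ over $T$ rounds (Auer et al., 2002). This guarantee is *agnostic*: it assumes no relation between the policies and the rewards.

Agarwal et al. (2012) asked whether learning is faster under *realizability*. Here the expected reward belongs to a known class $F$ of regressors, and $\Pi$ consists of their greedy policies. They gave two answers. For the worst class, regret $\Omega(\sqrt{KT\ln N/\ln K})$ is still necessary. On the other hand, any policy class containing the optimal policy can be equipped with regressors, tailored to the true rewards, that make the regret constant.

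The first answer selects a hard policy class, and the second selects helpful regressors. Neither tells us what realizability is worth when the policy class is given and the regressors are as unhelpful as possible. All that then remains of the assumption is that some policy in $\Pi$ is optimal in every context. We study this question for a fixed, known context distribution, which is the setting of Agarwal et al., and we allow infinite classes.

Later work on realizability bounds regret through the complexity of $F$ (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022), or gains from an additional gap condition (Foster et al., 2021). Agnostic bounds for infinite classes use the entropy of $\Pi$ (Bibaut et al., 2020). In supervised learning, realizable and agnostic learnability are equivalent in great generality (Hopkins et al., 2022), although well-specified and misspecified rates can differ in square-loss regression (Rakhlin et al., 2017). We know of no earlier contextual bandit example in which the mere presence of the optimal policy changes the exponent of $T$.

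We show that it can, already with two actions. For our class, one algorithm has regret $O(\sqrt T)$ for *every* regressor class inducing $\Pi$, while every algorithm has agnostic regret at least $T^{2/3-o(1)}$. More generally, a realizable exponent $\alpha$ is compatible with every agnostic exponent from $\alpha$ to $1/(2-\alpha)$, and with no other. Fixing the context distribution is essential. With two actions and a worst-case distribution, both exponents of a nontrivial class are $1/2$ if its VC dimension is finite (Beygelzimer et al., 2011), and both are $1$ otherwise.

One might hope to obtain the better rate when realizability holds and the agnostic optimum when it fails. This is impossible in general. In our example, realizable regret $O(T^\kappa)$ with $1/2\le\kappa\le2/3$ forces agnostic regret $T^{1-\kappa/2-o(1)}$, and this whole curve is attainable. Trade-offs of this type are known for favored arms (Lattimore, 2015) and for nested policy classes (Marinov and Zimmert, 2021). Here the two guarantees refer to the same class.

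The construction uses policies that play action 1 on a union of overlapping sets. Under realizability, action 1 is at least as good as action 0 throughout the optimal union. A profitable union therefore has profitable members, and these are cheap to detect. Without realizability, a union can be profitable although each of its members loses money.

Several ingredients have precedents. Abandoning a candidate when its random walk falls too low is a method for finding a good coin among many (Berry et al., 1997; Chandrasekaran and Karp, 2014). Locating a good block more cheaply than one can learn it also underlies the adaptivity gap of Maiti et al. (2026) for linear bandits. Our lower bound hides one special block, as do Ito (2024) and Chase et al. (2025). It uses the correlation between disjunctions and parities familiar from statistical query lower bounds (Feldman, 2012).

Section 2 gives the definitions. Section 3 describes a finite class and an algorithm for it, which Section 4 analyzes. Section 5 proves the agnostic lower bound. Section 6 assembles the finite classes into one class with prescribed exponents. Section 7 shows that no larger gap is possible, and Section 8 lists open questions. Standard facts are stated in Appendix A.

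## 2 Problem Setup

The action set is $\mathcal A=\{0,\dots,K-1\}$, with $K\ge2$ fixed. Contexts have a known distribution $D$. An *environment* is a conditional distribution of a reward vector $r\in[0,1]^{\mathcal A}$ given the context, and we write $f^*(x,a)=\mathbf E[r(a)\mid x]$. The pairs $(x_t,r_t)$ are i.i.d. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$.

Let $V(\pi)=\mathbf E f^*(x,\pi(x))$ and $V^*=\sup_{\pi\in\Pi}V(\pi)$. The regret of an algorithm is
$$
TV^*-\mathbf E\sum_{t=1}^T r_t(a_t).
$$
Algorithms know $\Pi$, $D$ and $T$. They may randomize and need not follow policies in $\Pi$.

**Assumption 1 (Realizability).** *Some $\pi^*\in\Pi$ satisfies $\pi^*(x)\in\arg\max_a f^*(x,a)$ for every $x$.*

This is the assumption of Agarwal et al. (2012) for the largest regressor class inducing $\Pi$. An upper bound under Assumption 1 therefore holds for every $F$ whose greedy policies lie in $\Pi$.

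Let $R_T^{\rm re}$ be the minimax regret over environments satisfying Assumption 1, and let $R_T^{\rm ag}$ be the minimax regret over all environments. The *realizable exponent* and *agnostic exponent* are
$$
\limsup_{T\to\infty}\frac{\ln R_T^{\rm re}}{\ln T}
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\ln R_T^{\rm ag}}{\ln T}.
$$
The distance between two policies is the $D$-probability that they disagree. A class is *nontrivial* if two of its policies are at positive distance. Constants in asymptotic statements about $T$ may depend on $K$, $D$, $\Pi$ and the exponents, but never on the environment.

## 3 Algorithm

We take $K=2$ until Section 7. The construction is built from the following finite class.

Fix integers $k\ge1$, $d\ge2$ and $1\le m\le d$. Let $B_1,\dots,B_m$ be disjoint sets of contexts, called *blocks*, each of probability $w>0$. A context in a block has $k$ features. Given the block, these are independent and uniform on $\{1,\dots,d\}$. A *slice* consists of the contexts in one block for which one specified feature takes one specified value. Put
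$$
n=kd,\qquad \tau=wT.
$$
Each block has $n$ slices, each of its contexts lies in $k$ of them, and it is visited $\tau$ times in expectation.

For a block $B_j$ and a set $Z$ of its slices, the policy $\pi_{j,Z}$ plays 1 on the union of these slices and 0 everywhere else. These policies form the *block class*. It has at most $m2^n$ members and includes the policy that always plays 0. In the advertising example, a policy selects one market and shows the promotion to any visitor there who has at least one targeted attribute.

Running Exp4 on every block would be too expensive. Algorithm 1 instead gives each slice a small random stake and lets it bet on action 1 until the stake is lost. A block is *opened*, and handed to Exp4, only after one of its slices has won a significant amount.

---

**Algorithm 1: Gambler's Search** (for $\tau\ge n$)

**Parameters:** $\lambda=\sqrt{\tau/(mnd)}$ and $h=\lceil\sqrt{\tau/n}\,\ln(emn)\rceil$.

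**Initialization:** Close all blocks. Give each slice $G$ a score $S_G=0$ and an independent stake $b_G\sim\mathrm{Poisson}(\lambda)$.

**In each round with $x_t\in B_j$:**

1. If $B_j$ is open, let its copy of Exp4 act, and end the round.
2. Select $G$ uniformly among the $k$ slices containing $x_t$. If $S_G=-b_G$, play 0 and end the round.
3. Play a uniformly random $a_t\in\{0,1\}$, draw $y_t\sim\mathrm{Bernoulli}(r_t(a_t))$, and add $(2a_t-1)(2y_t-1)$ to $S_G$.
4. If $S_G=h$, open $B_j$ and start a copy of Exp4 over the policies $\pi_{j,Z}$ of this block.

---

## 4 Regret Analysis

The main point of the following bound is that the number of blocks enters only through a logarithm.

**Theorem 4.1.** *Suppose that some policy of the block class is optimal at every context in $B_1\cup\dots\cup B_m$. Use Algorithm 1 if the second term below is the smaller one, and otherwise always play 0. Then the regret on rounds that fall in the blocks is at most*
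$$
\min\bigl\{\tau,\;12k\ln(emn)\sqrt{n\tau}\bigr\}.
$$

*Proof.* Every policy of the class plays 1 with probability at most $w$, so always playing 0 has regret at most $\tau$. If the second term is smaller, then $\tau\ge n$, as the algorithm requires.

Let $g(x)=f^*(x,1)-f^*(x,0)$ and $g_+=\max\{g,0\}$. The regret in round $t$ is the expectation of $g_+(x_t)-a_tg(x_t)$. We bound these two terms separately on rounds in closed blocks.

In Step 3, conditionally on $x_t$ and everything before it, the score increment has mean
$$
\tfrac12\bigl(2f^*(x_t,1)-1\bigr)-\tfrac12\bigl(2f^*(x_t,0)-1\bigr)=g(x_t),
$$
while $a_tg(x_t)$ has mean $g(x_t)/2$. In all other rounds in closed blocks, $a_t=0$ and no score changes. The final scores satisfy $S_G\ge-b_G$, so
$$
-\mathbf E\sum_{t\text{ in a closed block}}a_tg(x_t)=-\frac12\sum_G\mathbf E S_G\le\frac{mn\lambda}{2}.
$$

By Lemma 4.1 below, the expected sum of $g_+(x_t)$ over these rounds is at most $\tau/(\lambda d)+2knh$. By Lemma 4.2, rounds in open blocks contribute at most $6\sqrt{n\tau}$. Our parameters and $m\le d$ give
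$$
\frac{mn\lambda}{2}+\frac{\tau}{\lambda d}=\frac32\sqrt{km\tau}\le\frac32\sqrt{n\tau},
\qquad
2knh\le4k\ln(emn)\sqrt{n\tau}.
$$
Adding these bounds proves the theorem. ∎

In both lemmas, $\pi_{j^*,Z^*}$ denotes the optimal policy. Thus $g\ge0$ on every slice in $Z^*$, and $g\le0$ on the rest of the blocks. Put $\theta_G=\mathbf E[g(x)\mid x\in G]$.

For the analysis, imagine that a slice is also selected in rounds whose block is open. Each round then selects a given slice $G$ with probability $w/n$. Given this selection, $x_t$ has distribution $D(\cdot\mid G)$, so a step of $S_G$ is a random sign with mean $\theta_G$. We may therefore generate the scores from infinite random walks $W_G$ with these step distributions, where the walks, the stakes and the sequence of selections are all independent.

**Lemma 4.1.** *The expected sum of $g_+(x_t)$ over rounds in closed blocks is at most $\tau/(\lambda d)+2knh$.*

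*Proof.* Only $B_{j^*}$ contributes. Let $\gamma=\mathbf E[g_+(x)\mid x\in B_{j^*}]$, which we may assume is positive. Let $\sigma$ be the round in which $B_{j^*}$ opens if the algorithm runs forever. The event $\{\sigma\ge t\}$ is independent of $x_t$, so the quantity to be bounded is $w\gamma\,\mathbf E\min\{\sigma,T\}$.

The slices in $Z^*$ cover the part of the block where $g>0$, and $g$ is nonnegative on each of them. Counting their overlaps repeatedly can therefore only increase the total:
$$
\frac1d\sum_{G\in Z^*}\theta_G
=\mathbf E\bigl[g(x)\,|\{G\in Z^*:x\in G\}|\;\big|\;x\in B_{j^*}\bigr]\ge\gamma. \tag{4.1}
$$
Call $G\in Z^*$ *good* if $\theta_G\ge\gamma/(2k)$. The other slices of $Z^*$ have means summing to at most $n\gamma/(2k)=d\gamma/2$. By (4.1), the means of the good slices sum to at least $d\gamma/2$.

Say that $G$ *survives* if $W_G$ is strictly above $-b_G$ at all times, including time zero. By Fact A.2 and the Poisson generating function, a good slice fails to survive with probability
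$$
\mathbf E\left(\frac{1-\theta_G}{1+\theta_G}\right)^{b_G}
=\exp\left(-\frac{2\lambda\theta_G}{1+\theta_G}\right)\le e^{-\lambda\theta_G}.
$$
By independence, the probability that no good slice survives is at most $e^{-\lambda d\gamma/2}$.

Order the good slices arbitrarily, and condition on $G$ being the first that survives. Let $H_G$ be the number of steps that $W_G$ takes to reach $h$. For each value of $b_G$, survival is increasing in the steps of $W_G$, while $H_G$ is decreasing. The other slices are independent of $W_G$ and $b_G$. Facts A.2 and A.3 thus bound the conditional mean of $H_G$ by
$$
\mathbf E H_G=h/\theta_G\le2kh/\gamma.
$$
The block opens no later than the $H_G$-th selection of $G$, and each selection takes $n/w$ rounds in expectation. Hence
$$
w\gamma\,\mathbf E\min\{\sigma,T\}
\le\tau\gamma e^{-\lambda d\gamma/2}+2knh
\le\frac{\tau}{\lambda d}+2knh,
$$
where the last step uses $ze^{-z}\le1/2$. ∎

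**Lemma 4.2.** *The regret on rounds in open blocks is at most $6\sqrt{n\tau}$.*

*Proof.* A slice $G$ outside $B_{j^*}$ has $\theta_G\le0$. Put $\eta=\sqrt{n/\tau}\le1$. In each round, given the past, $S_G$ moves with probability at most $w/n$, and a step $Y$ satisfies
$$
\mathbf E e^{\eta Y}\le\cosh\eta\le1+\eta^2.
$$
Thus $\exp(\eta S_G-\eta^2tw/n)$, evaluated after round $t$, is a nonnegative supermartingale starting at 1. Since $\eta^2Tw/n=1$, the probability that $S_G$ reaches $h$ by round $T$ is at most $e^{1-\eta h}\le1/(mn)$. Including $B_{j^*}$, at most two blocks are opened in expectation.

Every block has an optimal policy among those given to its copy of Exp4: take $Z^*$ on $B_{j^*}$ and the empty set elsewhere. By Fact A.1, conditionally on the history up to its opening, a block contributes at most $2\sqrt{2\tau n\ln2}\le3\sqrt{n\tau}$. ∎

## 5 Lower bound

Inequality (4.1) fails without realizability. The next theorem shows that no other search method can take its place. An algorithm must either spend nearly $d$ rounds of exploration on each block, even when action 0 is optimal everywhere, or miss a profitable block.

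**Theorem 5.1.** *Let $\Pi$ contain the block class, and let $\tau\ge1$. If an algorithm has regret at most*
$$
R_0=2^{-2k-11}\,md\,\tau^{-1/k}
$$
*in every realizable environment, then it has regret at least $2^{-k-3}\tau$ in some environment.*

*Proof.* Put $\Delta=2^{-k-2}$ and $q=d/(32\tau^{1/k})$, so that $R_0=\Delta^2mq/4$.

In the *null environment*, action 0 always pays $1/2+\Delta$ and action 1 pays a fair random bit. This environment is realizable, and each play of action 1 costs $\Delta$. Let $N_j$ count these plays in $B_j$. Then $\Delta\sum_j\mathbf E_0N_j\le R_0$, so by Markov's inequality some $j$ satisfies
$$
\mathbf P_0(N_j\ge q)\le\frac{R_0}{\Delta mq}=\frac\Delta4.
$$
Fix this $j$. Call a slice of $B_j$ *touched* once action 1 has been played at a context in it. Let $\sigma$ be the first round in which $x_t\in B_j$ and all $k$ slices containing $x_t$ were touched in earlier rounds.

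While fewer than $q$ plays of action 1 have occurred in $B_j$, fewer than $q$ slices of each feature are touched. The next context then lies in $B_j$ with all its slices touched with probability at most $w(q/d)^k$. Therefore
$$
\mathbf P_0(\sigma\le T)\le\frac\Delta4+\tau\left(\frac qd\right)^k=\frac\Delta4+2^{-5k}\le\frac\Delta2. \tag{5.1}
$$

Now let $Z$ be a uniformly random set of slices of $B_j$. Change the null environment only for action 1 on $B_j$, where it now pays
$$
r(1)=|\{G\in Z:x\in G\}|\bmod2.
$$
We bound the regret on average over $Z$.

First consider the policy $\pi_{j,Z}$. For fixed $x\in B_j$, the count above is odd with probability $1/2$ and positive with probability $1-2^{-k}$. An odd count is positive, so the policy plays 1 whenever action 1 pays. Consequently,
$$
\mathbf E_ZV(\pi_{j,Z})-\left(\tfrac12+\Delta\right)
=w\left[\tfrac12-\left(\tfrac12+\Delta\right)(1-2^{-k})\right]\ge w\Delta. \tag{5.2}
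$$

Next consider the algorithm. The likelihood of its history depends on $Z$ only through the touched slices. Given the history, $x_t$ and $a_t$, the membership bits of the untouched slices are therefore still independent and fair. If $x_t$ lies in such a slice, then $r_t(1)$ is a fair bit, exactly as in the null environment. By induction on the round, the interaction has the null distribution up to and including the arrival of $x_\sigma$. In particular, (5.1) still holds.

Before round $\sigma$, and always outside $B_j$, the conditional expected reward is at most $1/2+\Delta$. Given $\sigma\le T$, the expected number of visits to $B_j$ in rounds $\sigma,\dots,T$ is at most $1+\tau\le2\tau$. Each such visit pays at most $1/2$ more than action 0. Thus
$$
\mathbf E\sum_{t=1}^Tr_t(a_t)-T\left(\tfrac12+\Delta\right)\le\tau\,\mathbf P(\sigma\le T)\le\frac{\tau\Delta}2.
$$
Together with (5.2), this shows that the average regret over $Z$ is at least $\tau\Delta/2=2^{-k-3}\tau$. Some $Z$ attains at least the average. ∎

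To compare with the bounds for finite classes, take $m=d$, $w=1/d$ and $k=\lceil\sqrt{\log_2d}\,\rceil$. Then $\ln N=d^{1+o(1)}$. Theorem 4.1 gives realizable regret $O(\sqrt T(\ln\ln N)^2)$ at every horizon. At $T=d^3$, Theorem 5.1 gives agnostic regret $\sqrt T(\ln N)^{1/2-o(1)}$, nearly the largest possible for $N$ policies.

## 6 Attainable exponents

We now place block classes of increasing size side by side. This produces a single class that separates the two settings at all large horizons.

**Theorem 6.1.** *Let $1/2\le\alpha<1$ and $\alpha\le\beta\le1/(2-\alpha)$. For two actions and $D$ uniform on $[0,1]$, there is a countable policy class with the following properties.*

1. *$R_T^{\rm re}=O(T^\alpha)$, and the realizable exponent equals $\alpha$.*
2. *For $0<\kappa\le\beta$, every algorithm with regret $O(T^\kappa)$ in all realizable environments has worst-case agnostic regret at least $T^{1-\kappa(1-\beta)/\beta-o(1)}$.*
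3. *$R_T^{\rm ag}=O(T^\beta)$ and $R_T^{\rm ag}\ge T^{\beta-o(1)}$.*

*Proof.* Set
$$
u=\frac{1-\alpha}{\alpha},\qquad s=\frac{u\beta}{1-\beta}-1.
$$
The hypotheses give $0\le s\le u\le1$. For each *level* $\ell\ge1$, take a block class with
$$
d_\ell=2^\ell,\qquad k_\ell=\lceil\sqrt\ell\,\rceil,\qquad m_\ell=\lceil2^{s\ell}\rceil,\qquad w_\ell=\frac{2^{-u\ell}}{4\ell^8}.
$$
We have $m_\ell\le d_\ell$ and $\sum_\ell m_\ell w_\ell\le\sum_\ell1/(2\ell^8)<1$. All blocks can therefore be chosen as disjoint intervals. Dividing each block into $d_\ell^{k_\ell}$ equal parts defines its features. Let $\Pi$ be the union of these classes, and write $\tau_\ell=w_\ell T$.

For the upper bounds, we treat each level separately and play 0 outside all blocks. On any level, a policy of $\Pi$ agrees with a member of that level's block class, so it suffices to add the regrets of the levels. We use the weighted geometric mean bound
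$$
\min\{\tau,\sqrt{M\tau}\}\le\tau^\xi M^{1-\xi}\qquad(1/2\le\xi\le1). \tag{6.1}
$$

*Part 1.* By Theorem 4.1, the realizable regret on level $\ell$ is at most $C\ell^2\min\{\tau_\ell,\sqrt{d_\ell\tau_\ell}\}$ for an absolute constant $C$. Since $u\alpha=1-\alpha$, inequality (6.1) bounds this by
$$
C\ell^2\tau_\ell^\alpha d_\ell^{1-\alpha}\le C\ell^{2-8\alpha}T^\alpha\le C\ell^{-2}T^\alpha.
$$
Summing gives $R_T^{\rm re}=O(T^\alpha)$.

Suppose that $R_T^{\rm re}=O(T^{\alpha'})$ for some $0<\alpha'<\alpha$. In one block of level $\ell$, consider the unions of slices of the first feature. By Fact A.4, they include $e^{d_\ell/8}$ policies at pairwise distances greater than $w_\ell/4$. Any cover of radius at most $w_\ell/8$ needs a separate center for each. Lemma 7.1 below then gives
$$
d_\ell=O\bigl(w_\ell^{-\alpha'/(1-\alpha')}\bigr).
$$
This is false for large $\ell$, because $u\alpha'/(1-\alpha')<1$.

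*Part 2.* Suppose the realizable regret is at most $CT^\kappa$. Choose the smallest $\ell$ such that
$$
2^{-2k_\ell-11}m_\ell d_\ell\,T^{-1/k_\ell}\ge CT^\kappa. \tag{6.2}
$$
We claim that
$$
\ell=\left(\frac{\kappa}{1+s}+o(1)\right)\log_2T.
$$
The lower estimate follows from $m_\ell d_\ell\le2^{(1+s)\ell+1}$. For the upper estimate, note that $4^{k_\ell}T^{1/k_\ell}=T^{o(1)}$ whenever $\ell=\Theta(\ln T)$. Thus, for every fixed $\eta>0$, condition (6.2) holds at $\ell=\lceil(\kappa/(1+s)+\eta)\log_2T\rceil$ once $T$ is large.

Since $u/(1+s)=(1-\beta)/\beta$, the chosen level has
$$
\tau_\ell=T^{1-\kappa(1-\beta)/\beta-o(1)}.
$$
This lies between 1 and $T$ for large $T$. By (6.2), Theorem 5.1 applies and gives regret at least $2^{-k_\ell-3}\tau_\ell$. Finally, $2^{k_\ell}=T^{o(1)}$.

*Part 3.* The class at level $\ell$ has log cardinality at most $2k_\ell d_\ell$. By Fact A.1, Exp4 has regret at most $4\sqrt{k_\ell m_\ell d_\ell\tau_\ell}$ on this level in every environment. Always playing 0 has regret at most $\tau_\ell$. Use whichever bound is smaller. Since $(1+s)(1-\beta)=u\beta$, inequality (6.1) bounds the result by
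$$
4\sqrt{k_\ell}\,\tau_\ell^\beta(m_\ell d_\ell)^{1-\beta}\le8\sqrt{k_\ell}\,\ell^{-4}T^\beta.
$$
Summing gives $R_T^{\rm ag}=O(T^\beta)$. For the lower bound, apply Part 2 with $\kappa=\beta$ to an algorithm whose agnostic regret is at most $R_T^{\rm ag}+1$. ∎

The example in the abstract is the case $\alpha=1/2$, $\beta=2/3$.

## 7 Removing the realizability assumption

We return to an arbitrary policy class, context distribution and fixed $K$. Any realizable guarantee can be converted into an agnostic one. For the classes of Theorem 6.1 with $\beta=1/(2-\alpha)$, the conversion matches Part 2 of that theorem along the entire trade-off.

**Theorem 7.1.** *Suppose $R_T^{\rm re}=O(T^\alpha)$ with $1/2\le\alpha<1$. For every $\kappa\in[\alpha,1/(2-\alpha)]$, there is an algorithm whose regret is $O(T^\kappa)$ in all realizable environments and $O(T^{1-\kappa(1-\alpha)}\ln^2T)$ in all environments.*

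The algorithm monitors its reward and reverts to a safe policy when the reward is too low, as in Krishnamurthy et al. (2021).

*Proof.* Take $T$ large, and explore uniformly for $T_0=\lceil T^\kappa\rceil$ rounds. Lemma 7.2 below provides a policy $\hat\pi$, an estimate $\hat v$ and an accuracy $\varepsilon=O(T^{-\kappa(1-\alpha)}\ln^2T)$. Its failure event adds at most 1 to the regret, so we condition on an outcome for which it succeeds.

For the remaining $T_1=T-T_0$ rounds, start an algorithm $\mathsf A$ with realizable regret $O(T^\alpha)$. Let $U_t$ be its total reward after $t$ rounds. As soon as
$$
U_t<t\hat v-3\varepsilon T,
$$
switch permanently to $\hat\pi$. If $\sigma\le T_1$ is the number of rounds played by $\mathsf A$, the regret is at most
$$
T_0+\mathbf E[\sigma V^*-U_\sigma]+\varepsilon T\,\mathbf P(\text{switch}). \tag{7.1}
$$

In every environment, $U_\sigma\ge U_{\sigma-1}\ge(\sigma-1)V^*-4\varepsilon T$. Hence (7.1) is at most $T_0+5\varepsilon T+1$. This proves the agnostic bound, because $\kappa\le1-\kappa(1-\alpha)$.

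In a realizable environment, imagine running $\mathsf A$ for all $T_1$ rounds. Write
$$
tV^*-U_t=Q_t+M_t,
$$
where $Q_t$ sums the conditional expected regrets of its first $t$ rounds, each given the preceding rounds. Then $M_t$ is a martingale with increments in $[-1,1]$. By realizability, $Q_t$ is nondecreasing, and $\mathbf EQ_{T_1}=O(T^\alpha)$. Optional stopping gives
$$
\mathbf E[\sigma V^*-U_\sigma]=\mathbf EQ_\sigma\le\mathbf EQ_{T_1}.
$$
A switch at time $t$ requires $Q_t+M_t>2\varepsilon T$. So either $Q_{T_1}>\varepsilon T$ or $\max_tM_t>\varepsilon T$. Markov's and Doob's inequalities yield
$$
\varepsilon T\,\mathbf P(\text{switch})\le\mathbf EQ_{T_1}+\mathbf E|M_{T_1}|\le\mathbf EQ_{T_1}+\sqrt T.
$$
Thus (7.1) is $O(T^\kappa)$. ∎

The first lemma extracts covers from a regret bound. It is a local packing argument of the kind used by Yang and Barron (1999).

**Lemma 7.1.** *Suppose $R_T^{\rm re}=O(T^\alpha)$ with $0<\alpha<1$, and put $p=\alpha/(1-\alpha)$. For each integer $i\ge0$, the class $\Pi$ has a cover $\mathcal C_i\subseteq\Pi$ of radius $2^{-i}$, with $|\mathcal C_0|=1$ and $\ln|\mathcal C_i|=O(2^{pi})$.*

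*Proof.* Fix $0<\delta\le1$. Let $\pi_1,\dots,\pi_M\in\Pi$ be within distance $2\delta$ of $\pi_0\in\Pi$, with pairwise distances greater than $\delta$. In environment $j\in\{0,\dots,M\}$, rewards are independent Bernoulli variables with mean $2/3$ for action $\pi_j(x)$ and $1/3$ for the others. These environments are realizable.

Choose $T=O(\delta^{-1/(1-\alpha)})$ and an algorithm with realizable regret at most $\delta T/12$. Define
$$
e(\pi)=\frac1T\sum_{t=1}^T\mathbf P\bigl(a_t\ne\pi(x_t)\mid\text{history before round }t\bigr).
$$
This can be computed from the history, $D$ and the algorithm, without knowing the environment. Moreover, $e(\pi)+e(\pi')$ is at least the distance between $\pi$ and $\pi'$.

In environment $j$, the regret is $T\,\mathbf Ee(\pi_j)/3$, so $\mathbf Ee(\pi_j)\le\delta/4$. With probability at least $1/2$, we therefore have $e(\pi_j)\le\delta/2$. For $j\ge1$, this makes $\pi_j$ the unique minimizer of $e$ among $\pi_1,\dots,\pi_M$.

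By the chain rule, the KL divergence between the histories in environments $j$ and 0 is at most $T\cdot2\delta\cdot(\ln2)/3\le\delta T/2$. Fact A.5 gives
$$
\ln M\le\delta T+2\ln2=O(\delta^{-p}).
$$
A maximal family of this kind covers the ball of radius $2\delta$ by balls of radius $\delta$. Start with one ball of radius 1 and refine repeatedly. The logarithms of the cover sizes are bounded by a geometric sum, which proves the claim. ∎

The second lemma is a chaining bound on these covers.

**Lemma 7.2.** *Suppose $R_T^{\rm re}=O(T^\alpha)$ with $1/2\le\alpha<1$. For $2\le T_0\le T$, playing uniformly for $T_0$ rounds yields $\hat\pi\in\Pi$ and $\hat v$ such that, with probability at least $1-1/T$,*
$$
V(\hat\pi)\ge V^*-\varepsilon,\qquad|\hat v-V^*|\le\varepsilon.
$$
*Here $\varepsilon=CT_0^{\alpha-1}\ln^2T$, and $C$ does not depend on $T_0$, $T$ or the environment.*

*Proof.* Use the unbiased estimates
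$$
\hat V(\pi)=\frac K{T_0}\sum_{t=1}^{T_0}r_t(a_t)\mathbf 1\{a_t=\pi(x_t)\}.
$$
Let $J=\lceil(1-\alpha)\log_2T_0\rceil$. For $1\le i\le J$, assign to each $\pi\in\mathcal C_i$ a parent $\pi'\in\mathcal C_{i-1}$ within distance $2^{1-i}$. Then $\hat V(\pi)-\hat V(\pi')$ is an average of i.i.d. variables bounded in absolute value by $K$, with second moment at most $2K\cdot2^{1-i}$.

Apply Fact A.6 to each such difference with failure probability $1/(T(J+1)|\mathcal C_i|)$. Do the same for $\hat V$ at the single member of $\mathcal C_0$. With probability at least $1-1/T$, all errors at every depth $i\le J$ are
$$
O\left(\sqrt{\frac{2^{(p-1)i}\ln T}{T_0}}+\frac{2^{pi}\ln T}{T_0}\right)=O(T_0^{\alpha-1}\ln T).
$$
Here we used $p\ge1$, $2^{(p-1)J}=O(T_0^{2\alpha-1})$ and $2^{pJ}=O(T_0^\alpha)$. Summing along chains of parents gives $|\hat V-V|=O(T_0^{\alpha-1}\ln^2T)$ on $\mathcal C_J$.

Finally, $\max_{\pi\in\mathcal C_J}V(\pi)\ge V^*-2^{-J}\ge V^*-T_0^{\alpha-1}$. Take $\hat\pi$ to maximize $\hat V$ on $\mathcal C_J$, and set $\hat v=\hat V(\hat\pi)$. ∎

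We can now state the classification.

**Corollary 7.1.** *Fix $K\ge2$. There are a context distribution and a nontrivial policy class with realizable exponent $\alpha$ and agnostic exponent $\beta$ if and only if*
$$
\frac12\le\alpha\le1\qquad\text{and}\qquad\alpha\le\beta\le\frac1{2-\alpha}.
$$

*Proof.* Clearly $\alpha\le\beta\le1$. To see that $\alpha\ge1/2$, take policies $\pi,\pi'$ at distance $\delta>0$ and put $\eta=1/(4\sqrt T)$. Consider the Bernoulli environment with means $1/2+\eta\mathbf 1\{a=\pi(x)\}$, and its counterpart for $\pi'$. Their histories have KL divergence at most $16T\eta^2/3=1/3$, and hence total variation distance at most $1/2$. With $e$ as in Lemma 7.1, we have $e(\pi)+e(\pi')\ge\delta$, so the two regrets sum to at least $\eta T\delta/2$. Thus $R_T^{\rm re}=\Omega(\sqrt T)$.

If $\alpha<1$, apply Theorem 7.1 with any $\alpha'\in(\alpha,1)$ and $\kappa=1/(2-\alpha')$. This gives $\beta\le1/(2-\alpha')$. Now let $\alpha'$ decrease to $\alpha$.

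Conversely, Theorem 6.1 attains every listed pair with $\alpha<1$. For $K>2$, add actions that no policy uses, and give them reward zero in the proof of Theorem 5.1. For the pair $(1,1)$, take the binary digits of a uniform $x\in[0,1]$ as the policies. They are at mutual distance $1/2$, so Lemma 7.1 rules out every realizable exponent below 1. ∎

The gap is due to the cost of exploration. If all rewards are observed, the proof of Lemma 7.1 still works, with the divergence doubled. Lemma 7.2 can then be applied to past data at no cost, with refitting at doubling times. Under full information, the two exponents therefore always coincide.

## 8 Conclusion

For a fixed context distribution, realizability can improve the exponent of the regret even when the regressors supply no further information. Corollary 7.1 gives the exact range of this improvement. Theorems 6.1 and 7.1 give the worst-case price of relying on the assumption when it may be false.

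Two questions remain. Our agnostic lower bounds lose a factor $T^{o(1)}$, which comes from balancing $4^k$ against $T^{1/k}$. We do not know whether another class reduces this loss to a power of $\ln T$. We also do not know a complexity measure that computes the realizable exponent of a given class. The construction suggests that such a measure must account for the cost of finding a profitable region as well as the cost of learning within it.

## A Standard facts

**Fact A.1 (Exp4; see Bubeck and Cesa-Bianchi, 2012, Theorem 4.2).** *For $K$ actions and $N$ policies, Exp4 with a decreasing learning rate has expected regret at most $2\sqrt{tK\ln N}$ against each policy after $t$ rounds, for every $t$.*

Suppose it is started after a stopping time and used only on contexts in a fixed set $B$. Conditioning on which later rounds fall in $B$ and applying Jensen's inequality bounds its regret on those rounds by $2\sqrt{TD(B)K\ln N}$.

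**Fact A.2 (Gambler's ruin).** *A walk from 0 with i.i.d. steps in $\{-1,1\}$ of mean $\theta>0$ visits the integer $-b\le0$ with probability $((1-\theta)/(1+\theta))^b$, where $0^0=1$. Its expected time to reach the integer $h>0$ is $h/\theta$.*

**Fact A.3 (Harris, 1960).** *Let $\varphi$ and $\psi$ be nonnegative integrable functions of a sequence of independent random signs. If $\varphi$ is nondecreasing and $\psi$ is nonincreasing in each sign, then $\mathbf E[\varphi\psi]\le\mathbf E\varphi\,\mathbf E\psi$.*

**Fact A.4 (Gilbert–Varshamov).** *There are at least $e^{d/8}$ strings in $\{0,1\}^d$ whose pairwise Hamming distances exceed $d/4$.*

**Fact A.5 (Fano).** *Suppose $\mathrm{KL}(P_j\|P_0)\le I$ for $j=1,\dots,M$, and a test outputs $j$ with probability at least $1/2$ under each $P_j$. Then $\ln M\le2I+2\ln2$.*

**Fact A.6 (Bernstein).** *Consider $t$ i.i.d. variables bounded in absolute value by $b$, with second moment at most $v$. For every $L>0$, with probability at least $1-2e^{-L}$, their average is within $\sqrt{2vL/t}+2bL/t$ of its mean.*
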